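# A Deterministic Dual-Tree Gauss Transform in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-tree methods compute Gaussian kernel sums to a prescribed relative error, with a guarantee that never fails. Their series expansions grow exponentially with the dimension, however, and the fast methods for high dimension replace this guarantee by random sampling. We show that subquadratic time does not require randomness. For any $N$ points in $\mathbb R^D$ and any bandwidth, a deterministic algorithm evaluates the kernel density estimate at all $N$ points, each to any fixed relative error, in $D^4N^{3/2+o(1)}$ real-number operations. With separate queries and positive weights, the cost is $D^4N\tau^{-1/2}(N/\tau)^{o(1)}$, and the relative guarantee holds at every query of density at least $\tau$. The algorithm bounds the kernel matrix from above by a sum of sparse nonnegative rank-one matrices. We prove that the exponent $3/2$ is optimal for bounds of this form as the tolerance tends to zero. The results are asymptotic, and the best randomized algorithms remain faster.

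## 1 Gaussian Summation with a Guarantee

Kernel density estimation and many related methods require the sums

$$G(q)=\sum_{r\in R}w_rK(q,r),\qquad K(q,r)=e^{-\|q-r\|^2/2h^2},$$

for every query $q\in Q$. Here $Q$ and $R$ each consist of at most $N$ points in $\mathbb R^D$, and the weights $w_r$ are positive with total $W$. We call $G(q)/W$ the *density* at $q$.

The central case is $Q=R$ with unit weights. Lee, Gray and Moore [17], building on [13], sought a method for this case that meets a relative tolerance at every point and stays efficient at every bandwidth. They succeeded experimentally in two and three dimensions, and identified dimension as the main weakness of their approach. This paper asks whether the same guarantee is possible in subquadratic time when the dimension is large.

**Deterministic methods.** At inverse polynomial accuracy, the fast Gauss transform [14] costs $N(\log N)^{O(D)}$; see [4]. Polynomial approximation gives almost linear time for $D=O(\log N)$ if the squared diameter is $o(h^2\log N)$ [1]. Coresets with additive density error $\tau$ need $\Omega(1/\tau)$ points in the worst case [20], so they save nothing when densities can be as small as $1/N$. Close pairs can be found deterministically in subquadratic time [3, 15], and there are near neighbor structures without false negatives [2, 22]. A Gaussian sum, however, may be dominated by pairs that are too numerous to list. For $D/\log N\to\infty$, we know of no earlier deterministic algorithm that runs in time $N^{2-\Omega(1)}$ for all data and bandwidths.

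**Randomized methods.** Lee and Gray [16] reached higher dimensions by making the guarantee probabilistic. For densities at least $\tau$, Charikar and Siminelakis [10] obtained query time about $\tau^{-1/2}$ by hashing. Charikar, Kapralov, Nouri and Siminelakis [9] lowered the exponent to $0.173$. A threshold of this kind is needed for separate queries: without one, relative error in dimension $\omega(\log N)$ requires time $N^{2-o(1)}$ under the Strong Exponential Time Hypothesis [21].

We attain the exponent $1/2$ deterministically, for queries given as a batch (Theorem 3.1). In the central case, with a fixed tolerance and $D=N^{o(1)}$, the total time is $N^{3/2+o(1)}$. The method has three aspects.

**Approximation aspect.** Suppose that the queries and references lie within distances $\rho_Q$ and $\rho_R$ of a common center. The entrywise power $K^\theta$ then has a positive expansion in which each point takes part in about $e^{s/2}$ terms, where $s=\theta\rho_Q\rho_R/h^2$. We obtain it by truncating the positive random features of [11], in the manner of locality-sensitive filters [8]. Each term defines a child node, which is responsible for the remaining factor of the kernel.

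**Geometric aspect.** Either the average of $K^\theta(q,\cdot)$ is at most about $e^{-s}$, or many references lie in a smaller ball and can be recentered. This dichotomy comes from data-dependent hashing [7, 9]. In the first case the children can tolerate an additive error about $e^s$ times larger. Paying a factor $e^{s/2}$ for each such gain leads to $\tau^{-1/2}$.

**Search aspect.** A fixed sparse expansion can badly overestimate some pairs, and there are too many expansions to try. We arrange that *every* candidate is an upper bound. We then show that a candidate which small changes cannot improve on average is nearly exact. Local search therefore finds a good expansion and also certifies it. This is the main new step, and we use it a second time to reduce the dimension.

## 2 Operators and Error Bounds

We count arithmetic operations, comparisons, floors, square roots, exponentials and logarithms at unit cost. After scaling, $h=1$. Inequalities between matrices or vectors are entrywise, $\circ$ is the entrywise product, and $K+\tau$ means that $\tau$ is added to every entry.

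An *expansion* is a matrix $U=\sum_j a_jb_j^{\mathsf T}$, stored as a list of sparse nonnegative vectors $a_j\in\mathbb R^Q$ and $b_j\in\mathbb R^R$. Its *size* is the total number of their nonzero entries. Its *load* is the largest number of terms in which any one point has a nonzero entry. The vector $Uw$ can be computed in time linear in the size. An entrywise product of expansions is an expansion, with load at most the product of the loads.

An expansion $U$ is an **$\epsilon$-cover** of a positive matrix $M$, for the weights $w$, if

$$U\ge M\qquad\text{and}\qquad Uw\le e^{\epsilon}Mw .$$

Our goal is an $\varepsilon$-cover of $K+\tau$, for given $\varepsilon,\tau\in(0,1]$. Let $\lambda$ be the least integer that exceeds a sufficiently large absolute constant and satisfies $\lambda^{25}\ge\log(N/\tau)$ and $\lambda\ge\log(1/\varepsilon)$. The following parameters stay fixed throughout all recursive calls:

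$$L=\lambda^{25},\quad \sigma=\lambda^7,\quad m=\lambda^6,\quad t=\lambda^8,\quad s=tm\sigma=\lambda^{21},\quad \beta=e^{-2\lambda^5},\quad \Lambda=e^{9\lambda}.$$

Implied constants in this section are absolute.

The first operator searches a family of upper bounds. It never needs to know the true sums.

**Lemma 2.1. Descent operator:** *Let $M$ be a positive matrix, and let $\alpha>0$, $0<\eta\le1$ and $H\ge1$. Suppose that each state $y$ has a finite list of successors $y'$ and a matrix $M_y$ with $M\le M_y\le e^HM$. Write $f=Mw$ and $f_y=M_yw$, and suppose that for every $y$ and $q$,*

$$f_y(q)>e^\alpha f(q)\quad\Longrightarrow\quad \operatorname{avg}_{y'}f_{y'}(q)\le e^{-\eta}f_y(q).\tag{1}$$

*Then, from any starting state, an $(\alpha+\eta/4)$-cover of $M$ can be assembled in $O(HL/\eta)$ rounds. Each round uses $(\eta/4)$-covers for the current state and its successors, does further work linear in their size, and moves to one successor.*

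*Proof.* Let $U_y$ be the cover of $M_y$ and let $V_y=U_yw$, so that $f_y\le V_y\le e^{\eta/4}f_y$. Initially all queries are active. In state $y$, retire each active $q$ for which

$$\operatorname{avg}_{y'}V_{y'}(q)>e^{-\eta/2}V_y(q).$$

Such a query has $\operatorname{avg}_{y'}f_{y'}(q)>e^{-3\eta/4}f_y(q)$. By (1), it satisfies $V_y(q)\le e^{\alpha+\eta/4}f(q)$. Add to the output the restriction of $U_y$ to the rows just retired.

Next, move to the successor that minimizes $\sum\log V_{y'}(q)$ over the remaining active queries, and keep its cover. By concavity of the logarithm, this sum falls by at least $\eta/2$ per active query.

To count the rounds, consider $\Phi=\sum_{q\text{ active}}\log(V_y(q)/f(q))$. Each term lies in $[0,H+1]$, so retiring a query cannot increase $\Phi$. If $A$ queries are active at some time, then $\Phi\le(H+1)A$. Every later round that leaves more than $A/2$ active lowers $\Phi$ by at least $\eta A/4$. The active set therefore halves within $O(H/\eta)$ rounds, and it is empty after $O(L)$ halvings. ∎

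The next lemma takes the place of a truncated series. It uses Nisan's generator [18] in the following form. For every length $l$, width $B$ and error $\nu$, there is a map from $O(\log l\cdot\log(lB/\nu))$ uniform bits to $\{\pm1\}^l$, computable in time polynomial in $l$ and the seed length. Using its output in place of uniform signs changes the acceptance probability of any width-$B$ branching program, reading the signs once in order, by at most $\nu$.

**Lemma 2.2. Sparse expansion of the exponential:** *Let $u_q,v_r\in\mathbb R^d$ have squared length at most $\sigma$, where $d\le e^{3\lambda}$. With $e^{O(\lambda^{12})}$ operations per point, one can construct expansions $E_X$, $X\in\mathbb Z_n$, with $n=e^{O(\lambda^{12})}$ and load $e^{\sigma/2+O(\lambda^6)}$. For every pair $(q,r)$, writing $p=\langle u_q,v_r\rangle$, they satisfy:*

*(a) $\operatorname{avg}_XE_X(q,r)\le e^{p+\beta}$;*

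*(b) $E_X(q,r)\ge e^{p-\beta}$ for all but a fraction $\beta$ of the indices $X$.*

*Proof.* **Preparing the vectors.** Append two coordinates, one for the queries and one for the references, so that all squared lengths equal $\sigma$ and $p$ is unchanged. Replace each coordinate by $n_1=\lceil\beta^{-2}\rceil$ copies divided by $\sqrt{n_1}$. The dimension is now $l=e^{O(\lambda^5)}$. Round each coordinate toward zero to a multiple of $\beta^2/l$.

Squared lengths and inner products have changed by $O(\beta^2\sqrt\sigma)$, and the fourth powers of each vector's coordinates sum to at most $\sigma^2\beta^2$. For uniform $z\in\{\pm1\}^l$, put $\xi=\langle z,u_q\rangle$ and $\zeta=\langle z,v_r\rangle$. Since $|\log\cosh x-x^2/2|\le x^4/12$,

$$\Big|\log\mathbb E\,e^{a\xi+b\zeta}-\tfrac12(a^2+b^2)\sigma-abp\Big|\le\beta/10\qquad(|a|,|b|\le2).\tag{2}$$

In particular, $e^{\xi+\zeta-\sigma}$ has mean $e^{p\pm\beta/10}$.

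**Truncation.** Let $\omega=4\lambda^6$. For integers $-\omega\le i\le2\sigma+\omega$, define

$$\phi_i(\xi)=e^{\xi-\sigma/2}\,\mathbf 1\{\lfloor\xi\rfloor=i\},\qquad \psi_i(\zeta)=e^{\zeta-\sigma/2}\,\mathbf 1\{|\zeta-i|\le2\omega+1\}.$$

At most one product $\phi_i\psi_i$ is nonzero, and

$$\phi_i\psi_i\le e^{2i+2\omega+2-\sigma}\le e^{4\sigma}.\tag{3}$$

Call $i$ *proper* for the pair if $i\le\sigma+p+\omega$.

Tilt the law of $z$ by the factor $e^{\xi+\zeta}$. By (2), under the tilted law both $\xi$ and $\zeta$ have moment generating function at most $2e^{a(\sigma+p)+a^2\sigma/2}$ for $|a|\le1$. Taking $a=\pm\omega/\sigma$ shows that both are within $\omega$ of $\sigma+p$, except with tilted probability $8e^{-\omega^2/2\sigma}=8\beta^4$. When they are, $i=\lfloor\xi\rfloor$ is in range because $|p|\le\sigma$. It is also proper, and $\psi_i(\zeta)\ne0$. Thus the proper terms have total mean at least $(1-8\beta^4)e^{p-\beta/10}$.

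**Reducing the sample space.** The partial sums of $(\xi,\zeta)$ take $e^{O(\lambda^5)}$ values. Hence every event determined by $(\xi,\zeta)$ is computed by a branching program of that width. Nisan's generator gives a multiset $\Omega$ of size $2^{\Theta(\lambda^{12})}$ on which the law of $(\xi,\zeta)$ changes by at most $e^{-10\sigma}$ in total variation, for every pair. By (3) and $p\ge-\sigma$,

$$\mathbb E_\Omega\sum_i\phi_i\psi_i\le e^{p+\beta},\qquad \mathbb E_\Omega\sum_{i\text{ proper}}\phi_i\psi_i\ge(1-\beta/4)e^p.\tag{4}$$

**Sampling.** Let $N_i=\lceil e^{i+5\omega}\rceil$, which is at most $|\Omega|$. Index $\Omega$ by a finite field. Evaluating a uniform affine function $X$ at distinct field elements gives pairwise independent uniform samples $z_1,z_2,\dots$ from $\Omega$. Identify the $n=|\Omega|^2$ affine functions with $\mathbb Z_n$ in any way, and set

$$E_X(q,r)=\sum_i\frac1{N_i}\sum_{j\le N_i}\phi_i(\langle z_j,u_q\rangle)\,\psi_i(\langle z_j,v_r\rangle).$$

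This is an expansion, and (4) gives (a).

By (3), each sample $z_j$ contributes at most $e^{p-2\omega+2}\le e^{p-\omega}$ to the proper part of the sum. That part therefore has variance at most $2e^{2p-\omega}$. By (4) and Chebyshev's inequality, it is at least $(1-\beta/2)e^p\ge e^{p-\beta}$, except with probability $32e^{-\omega}/\beta^2\le\beta/2$.

**Load.** By (2) and Markov's inequality, each of $\xi$ and $\zeta$ is at least $x$ with probability at most $e^{\sigma/2-x+1}+e^{-10\sigma}$ on $\Omega$. Take $x=i-2\omega-1$, multiply by $N_i$, and sum over $i$. On average over $X$, a given point occurs in at most $S=e^{\sigma/2+O(\omega)}$ terms.

From each $E_X$, delete every point that occurs in more than $4S/\beta$ terms. This preserves (a). It affects a given pair for at most a fraction $\beta/2$ of the indices, so (b) holds. Listing the terms of one point for all $X$ takes $e^{O(\lambda^{12})}$ operations. ∎

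Descent requires every candidate to be an upper bound. We obtain this by averaging over $X$ while sharing it among $m$ factors, so that the average is paid for only once. Such reuse of a seed is familiar from Nisan and Zuckerman [19].

**Lemma 2.3. Error bound for one-sided expansions:** *In the setting of Lemma 2.2, for $y\in\mathbb Z_n^m$ let*

$$C_y=e^{3m\beta}\operatorname{avg}_X\,E_{X+y_1}\circ\cdots\circ E_{X+y_m}.$$

*Then $C_y$ has load $e^{m\sigma/2+O(\lambda^{12})}$, and every pair satisfies*

$$C_y(q,r)\ge e^{mp}\ \text{ for all }y,\qquad \operatorname{avg}_yC_y(q,r)\le e^{4m\beta}e^{mp}.$$

*Proof.* Fix $y$. By (b), for at least a fraction $1-m\beta\ge e^{-2m\beta}$ of the indices $X$, all $m$ factors are at least $e^{p-\beta}$. This gives the first inequality. For uniform $y$, the indices $X+y_1,\dots,X+y_m$ are independent and uniform, so (a) gives the second. The load is at most $n\,e^{m(\sigma/2+O(\lambda^6))}$. ∎

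We now come to the main operator. It removes a factor $K^\theta$ from a summation problem and passes the rest to overlapping child nodes.

**Lemma 2.4. Splitting operator:** *Let $Q$ and $R$ lie within distances $\rho_Q>0$ and $\rho_R>0$ of a point $c\in\mathbb R^d$, where $d\le e^{3\lambda}$. Suppose that $0\le\theta\rho_Q\rho_R\le s$ and $e^{-\lambda^5}\le\epsilon\le1$. Let $M$ be a positive matrix whose submatrices can be given $(\epsilon/\lambda^9)$-covers, for any positive weights, with $T\ge1$ operations per point. Then an $\epsilon$-cover of $K^\theta\circ M$ can be computed with $e^{s/2+O(\lambda^{20})}T$ operations per point.*

*Proof.* Apply Lemma 2.3 to the vectors

$$u_q=\frac{\sqrt\sigma}{\rho_Q}(q-c),\qquad v_r=\frac{\theta\rho_Q}{tm\sqrt\sigma}(r-c),$$

whose squared lengths are at most $\sigma$. Translating the Gaussian to $c$ gives

$$K^\theta(q,r)=e^{-\theta\|q-c\|^2/2}\,e^{-\theta\|r-c\|^2/2}\,(e^{mp})^t .$$

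A state is a tuple $y=(y^1,\dots,y^t)$ of elements of $\mathbb Z_n^m$. Let $K_y$ be the expansion obtained by replacing the $t$ factors $e^{mp}$ with $C_{y^1},\dots,C_{y^t}$. Its load is $e^{s/2+O(\lambda^{20})}$. The ratios $Y_i=C_{y^i}/e^{mp}$ satisfy $1\le Y_i\le e^{4m\beta}n^m$.

We apply Lemma 2.1 to the target $K^\theta\circ M$, with $M_y=K_y\circ M$ and $H=O(t\lambda^{18})$. The successors of $y$ are obtained by choosing one position $i$ and giving $y^i$ any value. There are $tn^m=e^{O(\lambda^{18})}$ of them.

To verify (1), fix $q$ and let $\pi$ be the distribution on $R$ proportional to $w_rM_y(q,r)$. Then

$$\frac{f(q)}{f_y(q)}=\mathbb E_\pi\prod_iY_i^{-1},\qquad \frac{\operatorname{avg}_{y'}f_{y'}(q)}{f_y(q)}\le\frac{e^{4m\beta}}t\sum_i\mathbb E_\pi Y_i^{-1}.$$

Every $Y_i^{-1}$ lies in $[0,1]$, so $\sum_i(1-Y_i^{-1})\ge1-\prod_iY_i^{-1}$. Therefore

$$\frac{\operatorname{avg}_{y'}f_{y'}(q)}{f_y(q)}\le e^{4m\beta}\Big(1-\frac{1-f(q)/f_y(q)}t\Big).$$

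If $f_y(q)>e^{\epsilon/2}f(q)$, the right side is at most $e^{4m\beta-\epsilon/4t}\le e^{-\epsilon/8t}$. Thus (1) holds with $\alpha=\epsilon/2$ and $\eta=\epsilon/8t$, and $\eta/4\ge\epsilon/\lambda^9$.

It remains to cover $M_y$. Write $K_y=\sum_ja_jb_j^{\mathsf T}$; the terms are assembled by listing them for each point and sorting their labels. For each $j$, compute an $(\epsilon/\lambda^9)$-cover $U_j$ of $M$ on $\operatorname{supp}a_j\times\operatorname{supp}b_j$, for the weights $b_j\circ w$. Then $\sum_j(a_jb_j^{\mathsf T})\circ U_j$ is an $(\eta/4)$-cover of $M_y$.

Each such cover costs $e^{s/2+O(\lambda^{20})}T$ per point, and the descent requests $e^{O(\lambda^{18})}$ of them in total. ∎

If $M$ is the all-ones matrix, then $T=O(1)$ and Lemma 2.4 covers $K^\theta$ itself with at most $e^s$ operations per point. We call this a *direct cover*.

Splitting is profitable when the removed factor is small on average. The next operator deals with the references for which it is large.

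**Lemma 2.5. Recentering operator:** *Let $R$ lie within distance $\rho$ of $c$, and let $\delta=1/\lambda$. Call $r$ close to $q$ if*

$$\|q-r\|^2\le2(1-\delta)\|q-c\|\,\rho .$$

*The references close to $q$ lie within distance $\rho\sqrt{1-\delta^2}$ of an explicit point $c'$ on the segment from $c$ to $q$.*

*Proof.* Put $a=\|q-c\|$. If $a<\delta\rho$, take $c'=q$. The squared distance is then at most $2\delta\rho^2\le(1-\delta^2)\rho^2$. Otherwise take $c'=c+\mu(q-c)$ with $\mu=\delta\rho/a\le1$. Then

$$\begin{aligned}\|r-c'\|^2&=(1-\mu)\|r-c\|^2+\mu\|r-q\|^2-\mu(1-\mu)a^2\\&\le\rho^2-\mu\big[(\rho-a)^2+2\delta a\rho\big]+\mu^2a^2\le(1-\delta^2)\rho^2 .\qquad∎\end{aligned}$$

The last two operators are applied above the recursion, to bound the dimension and the diameter. The first builds a sketch of the type used in [6], one row at a time, with Frank–Wolfe steps [12].

**Lemma 2.6. Projection operator:** *An $\varepsilon$-cover of $K+\tau$ in dimension $D$ can be obtained from $D^4e^{O(\lambda)}$ computations of an $e^{-3\lambda}$-cover of $K+\tau$. Each is for at most $N$ queries and references in dimension at most $e^{3\lambda}$. The additional work is $ND^4e^{O(\lambda)}$ plus a constant times the size of these covers.*

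*Proof.* Take an explicit four-wise independent family $z_i\in\{\pm1\}^D$, indexed by $i\in\mathbb Z_I$ with $I=O(D^2)$ [5]. For $x=q-r$, put $\Delta=\|x\|^2/2$ and $\xi_i=\langle z_i,x\rangle^2/2$. Then $\operatorname{avg}\xi_i=\Delta$ and $\operatorname{avg}\xi_i^2\le3\Delta^2$.

Let $\gamma=\varepsilon/48L^2$. A state $y$ is a list of quadratic forms $P_i(x)$, $i\in\mathbb Z_I$, which are initially zero. It has one successor for each $j\in\mathbb Z_I$, given by

$$P_i\leftarrow(1-\gamma)P_i+\gamma\,\xi_{i+j}\qquad\text{for all }i.$$

Put $M=K+\tau$ and $M_y=\operatorname{avg}_ie^{-P_i}+\tau$. Every state has $\operatorname{avg}_iP_i\le\Delta$, so Jensen's inequality gives $M_y\ge M$. Also $M_y\le e^{L+1}M$.

Let $\varphi(x)=\operatorname{avg}_ie^{-\gamma\xi_i}$. From $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we get $\varphi\le\exp(-\gamma\Delta+\tfrac32\gamma^2\Delta^2)$. When $\Delta>2L$, we first shrink $x$ until $\Delta=2L$, which can only increase $\varphi$. Since $\tau\ge e^{-L}$, in all cases

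$$\varphi^{1/\gamma}+\tau\le e^{\varepsilon/8}(K+e^{-2L})+\tau\le e^{\varepsilon/4}M.$$

Hölder's inequality, with $\tau=\tau^{1-\gamma}\tau^\gamma$, now gives

$$\operatorname{avg}_{y'}f_{y'}(q)=\sum_rw_r\Big[\varphi\cdot\operatorname{avg}_ie^{-(1-\gamma)P_i}+\tau\Big]\le f_y(q)^{1-\gamma}\big(e^{\varepsilon/4}f(q)\big)^\gamma .$$

Thus (1) holds with $\alpha=\varepsilon/2$ and $\eta=\gamma\varepsilon/4$, and $\eta/4\ge e^{-3\lambda}$.

The descent lasts $O(L^4/\varepsilon^2)$ rounds. Every form it meets is therefore $\|A_ix\|^2/2$ for an explicit matrix $A_i$ with at most $e^{3\lambda}$ rows. To cover $M_y$, we average the covers of the $I$ projected problems. Each round needs $O(I^2)=O(D^4)$ such covers. The inner products of the points with all $z_i$ are computed once, in $O(ND^3)$ operations. ∎

**Lemma 2.7. Localization operator:** *In dimension $d\le e^{3\lambda}$, an $e^{-3\lambda}$-cover of $K+\tau$ can be assembled from $e^{-4\lambda}$-covers of $K+e^{-4\lambda}\tau$ on subproblems contained in cubes of diameter at most $\Lambda$. Each point occurs in $e^{O(\lambda)}$ subproblems, which are found with $e^{O(\lambda)}$ operations per point.*

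*Proof.* Let $\epsilon=e^{-3\lambda}$, $g=2\sqrt L$ and $B=d+\lceil4d/\epsilon\rceil$. Use the $B$ grids of side $Bg$ shifted by $jg(1,\dots,1)$, for $0\le j<B$. Their cells have diameter $Bg\sqrt d\le\Lambda$.

A pair with $K\ge e^{-2L}$ differs by at most $g$ in each coordinate, so at most $d$ grids separate it. Add the covers of all cells, divide by $B-d$, and add the constant $\tau+e^{-2L}$. The resulting expansion $U$ dominates $K+\tau$. Moreover,

$$Uw\le e^{\epsilon/2}\big(Kw+(\tau+e^{-4\lambda}\tau+e^{-2L})W\big)\le e^\epsilon(Kw+\tau W).\qquad∎$$

## 3 Algorithm and Results

**Algorithm.** We apply the projection and localization operators, and then call COVER in each cell. This routine returns an $\epsilon$-cover of $K^\theta+\nu$, given that $R$ lies within distance $\rho_R$ of $c$. The initial call has $\theta=1$, $\nu=e^{-4\lambda}\tau$, $\epsilon=e^{-4\lambda}$ and $\rho_R=\Lambda$, and $c$ is any point of the cell.

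The queries are grouped into *shells* by their distance from $c$. With $\delta=1/\lambda$, the shell radii are $\rho_Q=\Lambda(1-\delta)^j$ for $j=0,1,\dots$, ending at the first radius below $1/\Lambda$. A shell contains the queries with $(1-\delta)\rho_Q<\|q-c\|\le\rho_Q$, except that the last one contains all queries within $\rho_Q$. There are $O(\lambda^2)$ shells. Put $\kappa=e^{-s+2\lambda^{20}}$.

> **COVER**$(Q,R,w;\ \theta,\nu,\epsilon;\ c,\rho_R)$
>
> If $\nu\ge e^{\lambda^5}$, return the constant matrix $1+\nu$. *(Prune)*
>
> Otherwise, for each shell $Q'$ with radius $\rho_Q$:
>
> 1. If $\theta\rho_Q\rho_R\le s$, output on $Q'\times R$ the constant $\nu$ plus a direct $\epsilon$-cover of $K^\theta$. Go to the next shell. *(Direct)*
> 2. Set $\theta_1=s/(\rho_Q\rho_R)$, $R'=R$ and $W=\sum_{r\in R}w_r$.
> 3. Compute a direct $1$-cover $V$ of $K^{\theta_1}$ on $Q'\times R'$. If some $q$ has $(Vw)(q)>6\kappa W$, remove from $R'$ the set $R_q$ of references close to $q$. Output COVER$(Q',R_q,w;\ \theta,\nu,\epsilon/2;\ c',\rho_R\sqrt{1-\delta^2})$, with $c'$ from Lemma 2.5, and repeat this step. *(Recenter)*
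> 4. Set $\nu'=\nu e^{s-3\lambda^{20}}$. Output on $Q'\times R'$ the constant $\nu$ plus an $(\epsilon/2)$-cover of $K^{\theta_1}\circ(K^{\theta-\theta_1}+\nu')$. Obtain it from Lemma 2.4, calling COVER for the second factor with the same $c$ and $\rho_R$. *(Split)*
>
> Return the sum of the outputs.

**Upper bound.**

**Theorem 3.1. Deterministic Gauss transform:** *Let $Q,R\subset\mathbb R^D$ each have at most $N$ points, with any positive weights and any bandwidth, and let $\varepsilon,\tau\in(0,1]$. The algorithm computes an $\varepsilon$-cover of $K+\tau$ in*

$$O\Big(D^4\,N\,\tau^{-1/2}\exp\big(C\log^{0.96}(N/\tau)+C\log^{24}(1/\varepsilon)\big)\Big)$$

*operations, where $C$ is an absolute constant.*

*Proof.* **Depth.** All centers stay in the cell, so the shells contain every query. After $J=36\lambda^3$ nested recenterings we have $\rho_R\le1/\Lambda$, and step 1 applies to every shell. Each split multiplies $\nu$ by $e^{s-3\lambda^{20}}$. A call is therefore pruned after

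$$k=\Big\lceil\frac{\log(1/\tau)+4\lambda+\lambda^5}{s-3\lambda^{20}}\Big\rceil=O(\lambda^4)$$

nested splits. It follows that every call has

$$\epsilon\ge e^{-4\lambda}\,2^{-J}(2\lambda^9)^{-k}\ge2e^{-\lambda^5},$$

so Lemma 2.4 always applies.

**Correctness.** We use induction on the recursion. Pruning is valid because $(1+\nu)/\nu\le e^\epsilon$, and step 1 is valid by Lemma 2.4.

Consider a shell that reaches step 2. The sets $R_q$ and the final $R'$ partition $R$, and the output dominates $K^\theta+\nu$ on each part. When step 3 ends, every query in the shell has $\sum_{r\in R'}w_rK^{\theta_1}(q,r)\le6\kappa W$. The output $U$ for the shell therefore satisfies

$$Uw\le e^{\epsilon/2}\big(K^\theta w+\nu W+6\kappa\nu'W\big).$$

Since $6\kappa\nu'=6\nu e^{-\lambda^{20}}\le\epsilon\nu/2$, this is at most $e^\epsilon(K^\theta w+\nu W)$.

**Number of recenterings.** A shell that reaches step 2 is not the last one, so its queries have $\|q-c\|>(1-\delta)\rho_Q$. If $r$ is not close to $q$, then

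$$K^{\theta_1}(q,r)\le e^{-(1-\delta)^2s}\le\kappa .$$

A query selected in step 3 has a true sum greater than $6\kappa W/e>2\kappa W$. Its close references thus have weight greater than $\kappa W$. Hence step 3 removes fewer than $1/\kappa\le e^s$ sets.

**Cost.** Let $T(i,j)$ bound the operations per point in a call with $i$ recenterings and $j$ splits remaining. Then $T(i,0)=O(1)$, and

$$T(i,j)\le O(\lambda^2)\Big[e^{2s}+e^sT(i-1,j)+e^{s/2+O(\lambda^{20})}T(i,j-1)\Big].$$

The three terms account for the direct covers, the recentered children and the split. The middle term is absent when $i=0$. For a large enough constant $C'$, induction gives

$$T(i,j)\le e^{3s(i+1)}\,e^{j(s/2+C'\lambda^{20})},$$

because each of the three terms contributes at most a third of this bound.

Now $sJ$ and $k\lambda^{20}$ are $O(\lambda^{24})$, and $ks/2=\tfrac12\log(1/\tau)+O(\lambda^{24})$. Thus $T(J,k)\le\tau^{-1/2}e^{O(\lambda^{24})}$. Lemmas 2.6 and 2.7 multiply the cost by $D^4e^{O(\lambda)}$. The definition of $\lambda$ gives the stated bound. ∎

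**Corollary 3.2. Relative error at every bandwidth:** *For any $N$ points in $\mathbb R^D$, any bandwidth, and any tolerance $\exp(-\log^{0.04}N)\le\varepsilon\le1$, the unit-weight sums at the points themselves can all be computed to relative error $\varepsilon$, deterministically, in $D^4N^{3/2+o(1)}$ operations. For separate queries and positive weights, $D^4N\tau^{-1/2}(N/\tau)^{o(1)}$ operations give relative error $\varepsilon$ at every query of density at least $\tau$.*

*Proof.* Let $U$ be an $(\varepsilon/4)$-cover of $K+\tau$ and put $\widetilde K=U-\tau$. Since $\widetilde K\ge K$,

$$\sum_rw_r\big|\widetilde K(q,r)-K(q,r)\big|\le\frac\varepsilon2\big(G(q)+\tau W\big).\tag{5}$$

This is at most $\varepsilon G(q)$ when the density at $q$ is at least $\tau$, so we output $\widetilde Kw$. If $Q=R$ and the weights are one, then $G(q)\ge1$ and we may take $\tau=1/N$. ∎

Inequality (5) controls each whole row. Once the cover is built, the same error bound holds for all sums $\sum_rw_ry_rK(q,r)$ with $|y_r|\le1$ simultaneously. These include the numerators of kernel regression, even for responses chosen after seeing the cover.

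**Lower bound.** We now show that no choice of trees, centers or positive features gives covers with a smaller exponent. The example is suggested by Wyner's common information [23]: representing a weak correlation as a mixture of product distributions requires components of small support. The symbols $\delta$ and $\varepsilon$ below are independent of their earlier values.

**Theorem 3.3. Optimality of the exponent for covers:** *Fix $0<\delta<1/2$ and let $\varepsilon=\delta^2/200$. For all sufficiently large $N$, there are $N$ points in dimension $O(\delta^{-2}\log N)$ with the following property. For $Q=R$, unit weights and $h=1$, every $\varepsilon$-cover of $K+1/N$ has size greater than $N^{3/2-\delta}$.*

*Proof.* Put $\ell=\log N$, $b=\delta^2/100$, $D=\lfloor\ell/b\rfloor$ and $n_0=N^{(1+\delta)/2}$. Choose $x_1,\dots,x_N$ independently and uniformly from $\{\pm\sqrt b\}^D$. With $p_{ij}=\langle x_i,x_j\rangle$, we have $K_{ij}=e^{p_{ij}-bD}$. The following three facts hold with probability $1-o(1)$.

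**(i)** For all $i\ne j$, $|p_{ij}|\le3\sqrt b\,\ell$. By Hoeffding's inequality, each pair fails with probability at most $2N^{-9/2}$.

**(ii)** The off-diagonal sums satisfy

$$Z:=\sum_{i\ne j}K_{ij}=(1+o(1))N^2e^{-bD}\cosh^Db,\qquad \sum_{i\ne j}K_{ij}p_{ij}=(1+o(1))Z\,\ell\tanh b .$$

Indeed, the $p_{ij}$ with $i<j$ are pairwise independent. We have $\mathbb Ee^{p}=\cosh^Db$ and $\mathbb E\,pe^p=bD\tanh b\,\cosh^Db$, while $\mathbb Ee^{2p}\le N^{2b}$ and $|p|\le\ell$. Chebyshev's inequality gives both estimates. In particular, $Z/N\to\infty$.

**(iii)** For every set $A$ of at least $n_0$ indices, the centroid $\bar x_A$ satisfies $\|\bar x_A\|^2\le b((1-\delta)\ell+6)$.

To see this, let $a=|A|$. The coordinates of $\bar x_A$ are independent and sub-Gaussian with variance parameter $b/a$. Hence

$$\mathbb E\exp\big(\mu a\|\bar x_A\|^2/2b\big)\le(1-\mu)^{-D/2}\qquad(0<\mu<1).$$

Take $\mu=1-1/\ell$. The claimed bound equals $2b(\log(N/n_0)+3)$, so it fails for $A$ with probability at most $\ell^{D/2}e^{-a(\log(N/n_0)+2)}$. There are at most $(eN/n_0)^a$ sets of size $a$, and $\sum_{a\ge n_0}\ell^{D/2}e^{-a}=o(1)$.

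Fix points that satisfy (i)–(iii), and suppose that a cover $U$ has size at most $N^{3/2-\delta}$. Its total mass is at most $e^\varepsilon(Z+2N)=(e^\varepsilon+o(1))Z$. Write each of its terms as a nonnegative combination of rectangles:

$$uv^{\mathsf T}=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{\{u>\alpha\}}\mathbf 1_{\{v>\alpha'\}}^{\mathsf T}\,d\alpha\,d\alpha' .$$

Discard every rectangle with a side smaller than $n_0$, and let $U'$ be the sum of what remains. The level sets of a vector are nested. The rectangles discarded from one term therefore touch at most $n_0(|\operatorname{supp}u|+|\operatorname{supp}v|)$ entries, and at most $N^{2-\delta/2}$ entries are touched in all.

Let $K'$ be $K$ with the touched entries and the diagonal set to zero, so that $U'\ge K'$. By (i), the touched off-diagonal entries of $K$ have total mass at most $N^{2-\delta/2+3\delta/10}e^{-bD}=o(Z)$. By (i) and (ii), both estimates in (ii) therefore hold for $K'$ as well. The nonnegative matrix $U'-K'$ has mass at most $(e^\varepsilon-1+o(1))Z$. Since $p_{ij}\ge-3\sqrt b\,\ell$ for all $i,j$,

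$$\sum_{i,j}U'_{ij}p_{ij}\ge\big(\tanh b-3\sqrt b\,(e^\varepsilon-1)-o(1)\big)\ell Z\ge(1-\delta/3-o(1))\,b\ell Z .$$

On the other hand, the average of $p_{ij}$ over a remaining rectangle $A\times B$ is $\langle\bar x_A,\bar x_B\rangle$. By (iii),

$$\sum_{i,j}U'_{ij}p_{ij}\le(1-\delta+o(1))\,e^\varepsilon b\ell Z\le(1-2\delta/3+o(1))\,b\ell Z .$$

These bounds contradict each other for large $N$. ∎

**Discussion.** For density estimation at the data points, a fixed relative tolerance can be guaranteed at every bandwidth in time $N^{3/2+o(1)}$ whenever $D=N^{o(1)}$. The time remains $N^{2-\Omega(1)}$ for $D\le N^a$ with any fixed $a<1/8$.

The lower-order factor is very large, and its dependence on $1/\varepsilon$ is quasipolynomial, so we make no claim of practical speed. Theorem 3.3 applies only to covers. It does not restrict signed series, translation operators that share work between terms, or sampling. Whether any of these can bring a deterministic method down to the randomized exponent $1.173$ of [9] remains open.
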